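\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\tT}{\tilde T}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\aeff}{\alpha_{\rm eff}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Storage capacity of Hopfield networks with slowly evolving geometry: equilibrium recall at connectivity $N^\theta$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many patterns can be loaded into the extremely diluted network of Wemmenhove, Skantzos and Coolen, whose wiring equilibrates slowly at its own temperature $\tT$. At loads $p=\alpha c$, replica theory finds recall for arbitrarily large $\alpha$. We fix both temperatures, hold the mean connectivity at $c=N^{\theta+o(1)}$, and analyse the equilibrium state rigorously for $c\ll p=O(\min\{N,c^2\log N\})$. For $0<\theta<\frac12$ and $\tT<1$, recall ends sharply at $p\sim r_c\tT^2c^2\log N$, far below $N$. Here $r_c=2(1-\sqrt\theta)^2$ for $\theta\le\frac14$ and $r_c=1-2\theta$ for $\theta\ge\frac14$. For $\frac14<\theta<\frac12$ we also resolve the critical window. It is governed by the Parisi formula, for every ratio of the two temperatures, and the transition lies at $p=\tT^2c^2[\log(2N/\tT^2c^2)+o(1)]$. For $\frac12<\theta<1$ the free energy is that of the fully connected Hopfield model, up to an explicit spin-independent term.
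\end{abstract}

\section{Introduction}

A Hopfield network \cite{Hopfield} of $N$ neurons, wired once and for all with $c$ random bonds per neuron, recalls a number of patterns proportional to $c$ (see \cite{AGS,DGZ,WS}, and \cite{BG,LV} for rigorous results on frozen graphs). Much less is known when part of the disorder is a slow dynamical variable with a temperature of its own. This role has been given to the bond strengths \cite{CPS,DFM} and to the patterns \cite{Albanese}. Wemmenhove, Skantzos and Coolen \cite{WSC} gave it to the geometry: bonds keep their Hebbian values, but are created and removed at a temperature $\tT$ so as to lower the free energy of the neurons. The finitely connected version was treated in \cite{II}.

The central finding of \cite{WSC} is that adaptation removes the usual limit on the storage ratio $\alpha=p/c$. The recall phase extends to all $\alpha$, with a boundary that tends to $\tT=1$, and the only restriction named on the load is $p\ll N$. That calculation, however, keeps $\alpha$ fixed as $N\to\infty$. It cannot tell at which load recall actually ends, and to our knowledge this question has not been taken up since.

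Here we answer it, for fixed positive temperatures, for a mean connectivity held at $c=N^{\theta+o(1)}$, and for loads $c\ll p=O(\min\{N,c^2\log N\})$. For $\frac12<\theta<1$ and $\tT<1$, recall does survive whenever $p\ll N$. For $0<\theta<\frac12$ it does not. The equilibrium capacity at $\tT<1$ is then
\begin{equation}\label{eq:rc}
p_c\sim r_c(\theta)\,\tT^2c^2\log N,\qquad
r_c(\theta)=\begin{cases}2(1-\sqrt\theta)^2,&0<\theta\le\frac14,\\ 1-2\theta,&\frac14\le\theta<\frac12.\end{cases}
\end{equation}
Cooling the geometry, which enlarges the recall phase at finite $\alpha$, thus \emph{reduces} the capacity. For $\frac14<\theta<\frac12$ we obtain the whole phase diagram near $p_c$. It is that of the network with \emph{frozen} geometry \cite{WS}, at temperature $\tT$ and at a storage ratio that depends exponentially on $p$. These results are theorems \ref{t:main}--\ref{t:dense} in section \ref{s:phase}. They use neither replicas nor a condensed ansatz.

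We first show that at large $\alpha$ the trace over geometries leaves a fully connected network with nonlinear synapses. That a nonlinearity acts as a Hebbian term plus Gaussian noise is Sompolinsky's idea \cite{Somp} (see \cite{CS} for its spectral counterpart). Our nonlinearity depends on $N$ and draws its variance from a vanishing fraction of the bonds, so we prove the version we need. The proof interpolates as in \cite{GT}, with an integration by parts modelled on \cite{NPV}. The resulting Gaussian model is solved with the Parisi formula \cite{Guerra,Tal}, along the lines of \cite{BGP,Chen}. The exact position of the transition inside the critical window, and nothing else, relies on a recent theorem of Lopatto \cite{Lop}.

\section{Definitions}

The neurons are $\sigma\in\{-1,1\}^N$, and the geometry is $\bc=\{c_{ij}\}_{i<j}$ with $c_{ij}\in\{0,1\}$. The pattern bits $\xi_i=(\xi_i^1,\dots,\xi_i^p)\in\{-1,1\}^p$ are independent and uniform, and $\E$ averages over all quenched disorder. With $w_{ij}=\xi_i\cdot\xi_j$, the fast system has
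\[
H_{\rm f}(\sigma,\bc)=-\frac1c\sum_{i<j}c_{ij}w_{ij}\sigma_i\sigma_j,\qquad
Z_{\rm f}(\bc)=\sum_\sigma e^{-\beta H_{\rm f}(\sigma,\bc)} .
\]
The neurons have temperature $T=1/\beta$ and the geometry has temperature $\tT=1/\tb$. The ratio $n=\tb/\beta$ can be any positive real number. Writing $|\bc|=\sum_{i<j}c_{ij}$, the equilibrium state of \cite{WSC} is
\begin{equation}\label{eq:P}
P(\sigma,\bc)=\frac{z^{|\bc|}Z_{\rm f}(\bc)^n}{Z_{\rm s}}\;\frac{e^{-\beta H_{\rm f}(\sigma,\bc)}}{Z_{\rm f}(\bc)},\qquad
Z_{\rm s}=\sum_{\bc}z^{|\bc|}Z_{\rm f}(\bc)^n .
\end{equation}

The fugacity $z$ serves to keep $c$ bonds per neuron. We fix it by
\begin{equation}\label{eq:z}
N\,\E\pi(w)=c,\qquad \pi(w)=\frac{ze^{bw}}{1+ze^{bw}},\qquad b=\frac{\tb}{c},
\end{equation}
where $w$ is a sum of $p$ independent uniform signs. Lemma \ref{l:lock} confirms that the mean connectivity is then $c(1+o(1))$. For $p\ll c^2$ equation (\ref{eq:z}) gives $z\sim c/N$, the value used in \cite{WSC}. At larger loads $z$ has to be retuned in this way for $c$ to keep its meaning.

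Throughout the paper $T,\tT\in(0,\infty)$ are fixed, and
\begin{equation}\label{eq:A}
c=N^{\theta+o(1)},\quad 0<\theta<1,\qquad p/c\to\infty,\qquad p=O(\min\{N,c^2\log N\}).
\end{equation}
We abbreviate $\lambda^2=pb^2=p/(\tT c)^2$, so that $\lambda^2=O(\log N)$. The letters $C$ and $\kappa$ denote large and small positive constants, and $A\lesssim B$ means $A\le B(\log N)^C$. An event holds \emph{typically} if its probability over the disorder tends to one, and \emph{overwhelmingly} if this probability is $1-N^{-\omega(1)}$.

The order parameter is the overlap vector $\bm(\sigma)=N^{-1}\sum_i\xi_i\sigma_i\in\mathbb R^p$. For $m_*\ge0$ let $\cM=\{\pm m_*e_\mu:\mu\le p\}$, where the $e_\mu$ are the coordinate vectors. We say that a measure \emph{has overlap $m_*$} if for every $\delta>0$ there is an $\eta>0$ such that, typically, it gives probability at most $e^{-\eta N}$ to $\{\dist(\bm,\cM)\ge\delta\}$. Distances are Euclidean. Thus $m_*>0$ means that exactly one pattern is recalled, and $m_*=0$ means that all overlaps vanish together.

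\section{Equilibrium analysis}

\subsection{Estimates for functions of the Hebbian bonds}

By a kernel we mean a function $k(w)$, possibly depending on $N$, that is bounded by a power of $N$. Let $K[k]$ be the matrix with zero diagonal and off-diagonal entries $k(w_{ij})$, and put
\[
U_k(\sigma)=\sum_{i<j}k(w_{ij})\sigma_i\sigma_j .
\]
We define $\bar k$ and $\nabla k$ by $k(w\pm1)=\bar k(w)\pm\nabla k(w)$. We regard $\nabla^dk$ as a function of a sum of $p-d$ independent signs, and write $\|\cdot\|_q$ for the corresponding $L^q$ norms.

Values $|w|>W=\sqrt p\log N$ have probability $N^{-\omega(1)}$, and for $|w|\le W$ neighbouring binomial probabilities have ratio $1+o(1)$. Bounded shifts of the argument, or of the number of signs, therefore change $L^1$ and $L^2$ norms by at most a constant factor and an additive $N^{-\omega(1)}$. We use this without further comment.

The Fourier expansion $k(x_1+\dots+x_p)=\sum_S\hat k_{|S|}\prod_{\mu\in S}x_\mu$ has
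\[
\hat k_0=\E k,\qquad \hat k_1=\E\nabla k,\qquad |\hat k_j|\le\|\nabla^dk\|_1\quad(j\ge d).
\]
The $w_{ij}$ in a single row are independent. Chernoff's bound hence gives, overwhelmingly,
\begin{equation}\label{eq:row}
\max_i\sum_{j\ne i}|k(w_{ij})|\le2N\|k\|_1+(\log N)^2\max_{|w|\le W}|k(w)| .
\end{equation}
Since $p=O(N)$, the $N\times p$ pattern matrix $\Xi$ overwhelmingly has norm at most $C\sqrt N$. In that case
\begin{equation}\label{eq:lip}
|\bm(\sigma)|\le C,\qquad |\bm(\sigma)-\bm(\tau)|\le C|\sigma-\tau|/\sqrt N .
\end{equation}

The next bound is proved by decoupling, as is a related one in \cite{KRM}.

\begin{lemma}\label{l:norm}
For every kernel,
\begin{equation}\label{eq:norm}
\E\|K[k]\|\le CN\max_j|\hat k_j|+C(\log N)^2\Big(\sqrt N\|k\|_2+\max_{|w|\le W}|k(w)|\Big)+\frac CN .
\end{equation}
If $N\max_j|\hat k_j|\le N^{-\epsilon}$ and $N\|k\|_2^2\le N^{-\epsilon}$ for some fixed $\epsilon>0$, then $k$ is \emph{negligible}, meaning that $\E\max_\sigma|U_k(\sigma)|=o(N)$.
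\end{lemma}

\begin{proof}
For at most $N$ independent random vectors $y_i$ in a Euclidean space of any dimension,
\begin{equation}\label{eq:rud}
\E\Big\|\sum_iy_i\otimes y_i\Big\|\le2\Big\|\sum_i\E\,y_i\otimes y_i\Big\|+C\log N\;\E\max_i|y_i|^2 .
\end{equation}
This follows by symmetrization and Rudelson's lemma \cite{Rud}, applied in the span of the vectors.

We may set $k=0$ for $|w|>W$, at a cost $N^{-\omega(1)}$. The matrix $K[k]$ is four times the average of its blocks $I\times I^c$ over all sets of sites $I$, so it suffices to bound one such block. Given $\{\xi_j\}_{j\notin I}$, its rows are independent. Their second-moment matrix $\Sigma$ is the Gram matrix of the functions $g_j(x)=k(x\cdot\xi_j)$ in $L^2(\{-1,1\}^p)$.

The $g_j$ are independent, each has norm $\|k\|_2$, and the eigenvalues of $\E\,g_j\otimes g_j$ are the squared Fourier coefficients of $k$. By (\ref{eq:rud}),
\[
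\E\|\Sigma\|\le2N\max_j\hat k_j^2+C\|k\|_2^2\log N .
\]
Applying (\ref{eq:rud}) to the rows, with (\ref{eq:row}) for $k^2$ to bound their lengths, now gives (\ref{eq:norm}).

For the last claim let $k'=k\,\mathbf 1[|k|>N^{-\epsilon/2}]$. Then $N\|k'\|_1\le N^{-\epsilon/2}$, so that $\E\max|U_{k'}|=o(N)$ and $N|\hat k'_j|\le N^{-\epsilon/2}$. The bound (\ref{eq:norm}) for $k-k'$ therefore tends to zero.
\end{proof}

\subsection{Trace over the geometries}

The trace is elementary when both temperatures equal $\tT$. Let $Q(\sigma,\bc)\propto z^{|\bc|}e^{-\tb H_{\rm f}(\sigma,\bc)}$ be this measure. Under $Q(\cdot|\sigma)$ the bonds are independent, and $(i,j)$ is present with probability $\pi(\sigma_i\sigma_jw_{ij})$. We split $f(w)=\log(1+ze^{bw})$ into odd and even parts,
\[
\ell(w)=\tfrac12[f(w)-f(-w)],\qquad \psi(w)=\tfrac12[f(w)+f(-w)]-f(0).
\]
Then
\begin{equation}\label{eq:trace}
\sum_{\bc}z^{|\bc|}e^{-\tb H_{\rm f}(\sigma,\bc)}=Z_0\,e^{U_\ell(\sigma)},\qquad
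\log Z_0=\sum_{i<j}[f(0)+\psi(w_{ij})].
\end{equation}

Equation (\ref{eq:z}) implies $\pi(0)\le2c/N$, and hence $z\le3c/N$. Put $\pi_*(w)=\pi(|w|)$. Since $f'=b\pi$, $0\le\pi'\le b\pi$ and $f\le\pi(1+f)$, we have for $d=1,2$
\begin{gather}
|\nabla^d\ell|,\ |\nabla^d\psi|\le Cb^d\pi_*,\label{eq:der}\\
\kappa\,\pi_*\min\{1,b^2w^2\}\le\psi\le|\ell|\le f(|w|)\le(2+b|w|)\pi_* .\label{eq:size}
\end{gather}
The first inequality in (\ref{eq:size}) comes from $e^{2\psi}=1+2z(\cosh bw-1)/(1+z)^2$ and $\cosh x-1\ge\kappa e^{|x|}\min\{1,x^2\}$.

We now show that for $p\gg c$ the geometry holds the neurons so firmly that their own temperature no longer matters.

\begin{lemma}\label{l:lock}
Typically $Z_{\rm s}=e^{o(N)}Z_0\sum_\sigma e^{U_\ell(\sigma)}$, and $2|\bc|/Nc\to1$ in $P$-probability. Typically also, for all sets $\mathcal A$ of spin configurations,
\begin{equation}\label{eq:PQ}
P(\mathcal A)\le e^{o(N)}Q(\mathcal A^+)+e^{-N},\qquad Q(\mathcal A)\le e^{o(N)}P(\mathcal A^+)+e^{-N}.
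\end{equation}
Here $\mathcal A^+$ is the set of configurations within $\delta_NN$ flips of $\pm\mathcal A$, for a certain sequence $\delta_N\to0$. In particular, by (\ref{eq:lip}), if $Q$ has overlap $m_*$ then so does $P$.
\end{lemma}

\begin{proof}
Both factors on the left of (\ref{eq:size}) increase with $|w|$, and are thus positively correlated. Hence
\[
\Lambda:=N\E\psi\ge\kappa c\min\{1,\lambda^2\}\to\infty .
\]
We claim that typically $\|K[\ell]\|+\|K[\psi-\E\psi]\|=o(\Lambda)$. For both kernels the first term in (\ref{eq:norm}) is $O(1)$, by (\ref{eq:der}). If $p\ge c^{7/4}$, the other terms are $\lesssim\sqrt c$ by (\ref{eq:size}), while $\Lambda\ge\kappa c^{3/4}$. If $p<c^{7/4}$, then $bW\to0$ and $\psi\le|\ell|\le CzbW$ for $|w|\le W$. The other terms are then $\lesssim\sqrt{c/N}\sqrt{p/c}$, while $\Lambda\ge\kappa p/c$. This proves the claim.

Fix $\delta<\frac12$ and $L>0$. Call $\tau$ far from $\sigma$ if they differ on a set $I$ with $\delta N\le|I|\le(1-\delta)N$. Call $(\sigma,\bc)$ \emph{locked} if $H_{\rm f}(\tau,\bc)\ge H_{\rm f}(\sigma,\bc)+LN$ for all far $\tau$. For each far $\tau$, independence of the bonds and the claim give
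\[
\E_Q\Big[e^{-\frac12\tb[H_{\rm f}(\tau,\bc)-H_{\rm f}(\sigma,\bc)]}\,\Big|\,\sigma\Big]
=\exp\Big(-\sum_{i\in I,\,j\notin I}[\psi(w_{ij})+\sigma_i\sigma_j\ell(w_{ij})]\Big)\le e^{-\delta N\Lambda/4}.
\]
By Markov's inequality and a sum over $\tau$, typically $Q(\text{not locked})\le e^{-LN}$. This holds for all fixed $\delta$ and $L$, and hence for some sequences $\delta_N\to0$ and $L_N\to\infty$, which we now use.

Let $E_0=\min_\tau H_{\rm f}(\tau,\bc)$ and $R(\bc)=Z_{\rm f}(\bc)^n/\sum_\tau e^{-\tb H_{\rm f}(\tau,\bc)}$. Always $2^{-N}\le R\le2^{nN}$. For a locked pair, only $e^{o(N)}$ configurations have energy below $E_0+L_NN$. The partition sums at $\beta$ and $\tb$ are then $e^{-\beta E_0+o(N)}$ and $e^{-\tb E_0+o(N)}$, so that $R=e^{o(N)}$. It follows that $\E_QR=e^{o(N)}$, which together with (\ref{eq:trace}) is the statement about $Z_{\rm s}$.

Now draw $(\sigma,\bc)$ from $RQ/\E_QR$, and then draw $\tau$ from the Boltzmann measure of $H_{\rm f}(\cdot,\bc)$ at temperature $T$. The pair $(\tau,\bc)$ has law $P$. If $(\sigma,\bc)$ is locked, $\tau$ is far from $\sigma$ with probability at most $2^Ne^{-\beta L_NN}$. This gives both inequalities in (\ref{eq:PQ}).

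Finally, (\ref{eq:norm}) is $\lesssim\sqrt c$ for the odd part of $\pi$ and for its centred even part. Typically, therefore, $\E_Q[\,|\bc|\mid\sigma]=\frac12Nc(1+o(1))$ uniformly in $\sigma$. By Chernoff's bound a fixed relative deviation has probability at most $e^{-\kappa Nc}$, which outweighs $R$.
\end{proof}

\section{Reduction to a Gaussian model}

\subsection{Interpolation}

Call an odd kernel $k$ \emph{diffuse with variance $\Delta$} if $N\|k\|_2^2\to\Delta\in[0,\infty)$ and if, for some fixed $\epsilon>0$ and $d=1,2$,
\begin{equation}\label{eq:diffuse}
N\|\nabla^dk\|_1\le b^{d-1}N^{-\epsilon},\qquad
\sqrt N\|\nabla^dk\|_2\lesssim b^d,\qquad
\|\nabla^dk\|_\infty\le b^dN^{-\epsilon}.
\end{equation}
Let $G_\Delta(\sigma)=\sqrt{\Delta/N}\sum_{i<j}g_{ij}\sigma_i\sigma_j$, with standard Gaussian $g_{ij}$ that are independent of each other and of the patterns.

\begin{lemma}\label{l:interp}
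Let $k$ be diffuse with variance $\Delta$. Let $\Psi\in C^2(\mathbb R^p)$ satisfy $|\operatorname{grad}\Psi(0)|\le C$ and $\|\operatorname{Hess}\Psi\|\le C$. Then, in probability,
\[
\frac1N\log\sum_\sigma e^{U_k+N\Psi(\bm)}-\frac1N\E\log\sum_\sigma e^{G_\Delta+N\Psi(\bm)}\to0 .
\]
\end{lemma}

\begin{proof}
We may assume $\epsilon<\theta$. All quantities below are polynomially bounded in the patterns, so inside expectations it suffices to estimate them on overwhelming events.

\emph{Dependence on a single bit.} Put $v=\nabla k$ and $u=\int_0^1\mathcal N_\rho v\,d\rho$. Here $\mathcal N_\rho$ is the noise operator on the cube, which multiplies the Fourier coefficients of degree $j$ by $\rho^j$. It contracts every $L^q$ norm, and $\nabla u=\int_0^1\rho\,\mathcal N_\rho\nabla v\,d\rho$. So $u$ and $\nabla u$ obey the bounds that (\ref{eq:diffuse}) imposes on $v$ and $\nabla v$. Since $\hat u_j=\hat k_{j+1}/(j+1)$ and $\hat k_0=0$, we have for $w=\sum_\mu x_\mu$
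\begin{equation}\label{eq:stein}
k(w)=\sum_\mu x_\mu u(w-x_\mu),\qquad p\,\E[uv]=\|k\|_2^2 .
\end{equation}
Define
\[
A_{i\mu}(\sigma)=\sigma_i\sum_{j\ne i}u(w_{ij}-\xi_i^\mu\xi_j^\mu)\,\xi_j^\mu\sigma_j ,
\]
and define $B_{i\mu}$ likewise with $v$ in place of $u$. Neither depends on the bit $\xi_i^\mu$. By (\ref{eq:stein}), $U_k=\frac12\sum_{i,\mu}\xi_i^\mu A_{i\mu}$.

Every function of one bit is affine in it. The slope of $U_k$ in $\xi_i^\mu$ is $B_{i\mu}$, and that of $N\Psi(\bm)$ is $V_{i\mu}=\sigma_i\partial_\mu\Psi(\bm)+O(1/N)$. We view $A_i,B_i,V_i$ as vectors in $\mathbb R^p$. By (\ref{eq:lip}), $|V_i|\le C$.

\emph{Inner products.} Expanding $u$ gives
\begin{equation}\label{eq:Ai}
A_i(\sigma)=\sigma_i\sum_{j\ne i}\bar u(w_{ij})\sigma_j\xi_j-\sigma_i\xi_i\sum_{j\ne i}\nabla u(w_{ij})\sigma_j .
\end{equation}
By (\ref{eq:row}), (\ref{eq:diffuse}) and $pb^2\lesssim1$, overwhelmingly for all $i$,
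\begin{equation}\label{eq:rows}
\sum_j|\bar u(w_{ij})|\lesssim N^{-\epsilon},\qquad
\sqrt p\sum_j|\nabla u(w_{ij})|\lesssim N^{-\epsilon},\qquad
p\sum_j\bar u(w_{ij})^2\lesssim1,
\end{equation}
and the same holds for $v$. Thus $|A_{i\mu}|,|B_{i\mu}|\lesssim N^{-\epsilon}$, and the second vector in (\ref{eq:Ai}) has length $\lesssim N^{-\epsilon}$.

For the first vector we use the restricted isometry property of sign matrices \cite[Theorem 9.2]{FR}. With $l=\lceil pN^{-\epsilon}\rceil$, it states that overwhelmingly
\[
|\Xi^{\sf T}y\cdot\Xi^{\sf T}y'-p\,y\cdot y'|\lesssim pN^{-\epsilon/2}|y||y'|
\]
for all $y,y'\in\mathbb R^N$ with at most $l$ nonzero entries each. An arbitrary $y$ can be sorted by modulus and cut into blocks of $l$ entries, whose lengths add up to at most $|y|+l^{-1/2}\sum_j|y_j|$. For $y_j=\bar u(w_{ij})\sigma_j$ or $y_j=\bar v(w_{ij})\sigma_j$ this sum is $\lesssim p^{-1/2}$, by (\ref{eq:rows}). Hence $|A_i|,|B_i|\lesssim1$ and, uniformly in $i,\sigma,\tau$,
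\[
A_i(\sigma)\cdot B_i(\tau)=\sum_{j\ne i}k_1(w_{ij})\,\sigma_i\tau_i\sigma_j\tau_j+o(1),\qquad k_1=p\,\bar u\,\bar v .
\]

From (\ref{eq:diffuse}) and the Cauchy--Schwarz inequality,
\[
N\big|\E k_1-p\E[uv]\big|\lesssim b,\qquad N\|\nabla k_1\|_1\lesssim b,\qquad \sqrt N\|k_1\|_2+\|k_1\|_\infty\lesssim N^{-\epsilon}.
\]
So $N\E k_1\to\Delta$ by (\ref{eq:stein}), and $\E\|K[k_1-\E k_1]\|\to0$ by lemma \ref{l:norm}. With $q=\sigma\cdot\tau/N$ we obtain the first of the two relations
\begin{equation}\label{eq:cov}
\sum_iA_i(\sigma)\cdot B_i(\tau)=\Delta Nq^2+o(N),\qquad \sum_iA_i(\sigma)\cdot V_i(\tau)=o(N).
\end{equation}
In both, the maximum of the error over $\sigma,\tau$ has expectation $o(N)$. For the second, put $y=\operatorname{grad}\Psi(\bm(\tau))$. Up to $o(N)$, the sum is bounded in modulus by
\[
\sum_{i\ne j}|\bar u(w_{ij})|\,|\xi_j\cdot y|\lesssim N^{-\epsilon}\sqrt N\,|\Xi y|\le CN^{1-\epsilon}.
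\]

\emph{Integration by parts.} Let $\langle\cdot\rangle$ denote the Gibbs average for the exponent $\sqrt t\,U_k+\sqrt{1-t}\,G_\Delta+N\Psi(\bm)$. The slope of this exponent in $\xi_i^\mu$ is $Y_{i\mu}=\sqrt t\,B_{i\mu}+V_{i\mu}$. Replace that bit, in the affine expression, by $x\in[-1,1]$, and mark the resulting averages with a subscript $x$. Then
\[
\E\big[\xi_i^\mu\langle A_{i\mu}\rangle\big]=\frac12\,\E\int_{-1}^1\operatorname{Cov}_x(A_{i\mu},Y_{i\mu})\,dx .
\]
As $|Y_{i\mu}|\le C$, all these Gibbs measures agree up to constant factors. Therefore
\[
|\partial_x\operatorname{Cov}_x(A_{i\mu},Y_{i\mu})|\le2\max_\sigma|A_{i\mu}|\,\langle Y_{i\mu}^2\rangle_x\lesssim N^{-\epsilon}\langle Y_{i\mu}^2\rangle .
\]
Since $\sum_\mu Y_{i\mu}^2\lesssim1$, replacing each $x$ by the actual value of the bit costs $o(N)$ in total. By (\ref{eq:cov}), uniformly in $t$,
\[
\E\langle U_k\rangle=\tfrac12\sqrt t\,\Delta N\,\E\langle1-q^2\rangle+o(N),
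\]
where $q$ is the overlap of two independent samples. Gaussian integration by parts gives $\E\langle G_\Delta\rangle=\frac12\sqrt{1-t}\,\Delta N\,\E\langle1-q^2\rangle$. The $t$-derivative of the expected logarithm of the partition sum is thus $o(N)/\sqrt t$, and integrates to $o(N)$.

At $t=1$, flipping $\xi_i^\mu$ changes this logarithm by at most $C\langle Y_{i\mu}^2\rangle^{1/2}$. By the Efron--Stein inequality its variance is $\lesssim N$, which completes the proof.
\end{proof}

\subsection{Calculation of the free energy}

For a probability measure $\nu$ on $[0,1]$, let $\Phi_\nu(t,h)$ solve Parisi's equation
\[
\partial_t\Phi+\tfrac12\Delta\big(\Phi''+\nu[0,t]\,\Phi'^2\big)=0,\qquad\Phi(1,h)=\log2\cosh h,
\]
with primes denoting $h$-derivatives. Put
\[
\cP_\nu(h)=\Phi_\nu(0,h)-\tfrac12\Delta\int_0^1t\,\nu[0,t]\,dt,\qquad \cP(\Delta,h)=\min_\nu\cP_\nu(h).
\]
We need the following known facts.
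\begin{itemize}
\item[(P1)] $N^{-1}\E\log\sum_\sigma\exp(G_\Delta+\sum_ih_i\sigma_i)$ tends to $\cP(\Delta,h)$ if all $h_i$ equal $h$. For independent identically distributed fields it is at most $\E\cP_\nu(h_1)$, for every $N$ and $\nu$ \cite{Guerra,Tal}.

\item[(P2)] $\cP_\nu$ is even and smooth, with $|\cP_\nu'|\le1$. It depends continuously on $\nu$, uniformly in $h$, and so do its derivatives. The minimizer $\nu_0$ at $h=0$ is unique \cite{AC}. Moreover $\cP_\nu'''(h)<0$ for $h>0$ (cf.\ \cite[Proposition 3.1]{Lop}). Indeed $y=\Phi'''$ obeys
\[
\partial_ty+\tfrac12\Delta\big(y''+2\nu[0,t]\Phi'y'+6\nu[0,t]\Phi''y\big)=0,
\]
vanishes at $h=0$, and is negative for $t=1$, $h>0$. The Feynman--Kac formula gives the strict sign.

\item[(P3)] The susceptibility $\chi=\cP_{\nu_0}''(0)$ equals $\min\{1,\Delta^{-1/2}\}$. For $\Delta\le1$ this holds because $\nu_0=\delta_0$. For $\Delta>1$, the inequality $\Delta\chi^2\le1$ is the stability condition at the point $0\in\operatorname{supp}\nu_0$ \cite{AC,JT}. Equality follows from \cite[Theorem 1.1]{Lop}, which states that $\operatorname{supp}\nu_0$ is an interval $[0,q_0]$ with $q_0>0$: the self-consistency function $\Gamma$ satisfies $\Gamma(t)=t$ on the support, and $\Gamma'(0)=\Delta\chi^2$ \cite[Lemmas 2.5 and 2.6]{Lop}.
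\end{itemize}
The identity in (P3) underlies Toulouse's vertical phase boundary \cite{Toul}; see also \cite{Pei}.

\begin{lemma}\label{l:ref}
Let $p=o(N)$, $s>0$ and $\Delta\ge0$. The function $F(x)=\cP(\Delta,sx)-\frac12sx^2$ has a unique maximizer $m_*$ in $[0,\infty)$, and $m_*>0$ if and only if $s\chi>1$. Let $U$ be either $G_\Delta$, or $U_k$ with $k$ diffuse of variance $\Delta$. Then
\[
\frac1N\log\sum_\sigma e^{U+\frac12sN|\bm|^2}\to F(m_*)
\]
in probability, and the corresponding Gibbs measure has overlap $m_*$.
\end{lemma}

\begin{proof}
\emph{The maximizer.} By (P2), each $F_\nu(x)=\cP_\nu(sx)-\frac12sx^2$ is a strictly concave function of $x^2$, and $F\le F_\nu$. We look for $m_*$ and $\nu_*$ such that $F_{\nu_*}$ is maximal exactly at $\pm m_*$, where it equals $F$. This implies the uniqueness claim. If $s\chi\le1$, we can take $m_*=0$ and $\nu_*=\nu_0$.

Suppose $s\chi>1$. Minimizers $\nu_h$ at field $h$ tend to $\nu_0$ as $h\to0$, by compactness and uniqueness. Hence
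\[
\cP(\Delta,h)-\cP(\Delta,0)\ge\cP_{\nu_h}(h)-\cP_{\nu_h}(0)=\tfrac12(\chi+o(1))h^2,
\]
and $F$ has a maximizer $m_*>0$. Take $\nu_*=\nu_{sm_*}$. The function $\cP(\Delta,\cdot)$ is convex by (P1), and is touched from above by $\cP_{\nu_*}$ at $sm_*$. It is therefore differentiable there, with the same derivative. So $F_{\nu_*}'(m_*)=0$, and strict concavity in $x^2$ gives the required property.

\emph{The case $U=G_\Delta$.} We have $|\bm|^2\ge2m_*m_1-m_*^2$. The gauge change $\sigma_i\to\xi_i^1\sigma_i$, (P1) and Gaussian concentration then give the lower bound $F(m_*)$.

For the upper bound, cover the ball $|y|\le C$ in $\mathbb R^p$ by $e^{o(N)}$ balls of small fixed radius $\varepsilon$. The configurations with $|\bm-y|\le\varepsilon$ contribute at most
\[
e^{\frac12sN(\varepsilon^2-|y|^2)}\sum_\sigma e^{G_\Delta+s\sum_i(y\cdot\xi_i)\sigma_i}.
\]
The logarithm of this sum exceeds its mean by $\varepsilon N$ with probability at most $e^{-\kappa N}$, by Gaussian concentration in the $g_{ij}$ and bounded differences in the pattern bits. Put $X=y\cdot\xi_1$, so that $\E X^2=|y|^2$. By (P1) and a union bound, typically every ball contributes at most $\exp(N[\E F_{\nu_*}(X)+C\varepsilon])$. Since $F_{\nu_*}\le F(m_*)$, the limit follows.

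If $\E F_{\nu_*}(X)\to F(m_*)$ along a bounded sequence of vectors $y$, in any dimensions, then $|X|\to m_*$ in probability. The eighth moments of $X$ are bounded, so $|y|\to m_*$ and
\[
\operatorname{Var}X^2=2\Big(|y|^4-\sum_\mu y_\mu^4\Big)\to0 .
\]
This forces $\dist(y,\cM)\to0$. For each $\delta>0$ there is thus an $\eta>0$ such that the region $\dist(\bm,\cM)\ge\delta$ typically contributes at most $e^{N[F(m_*)-\eta]}$.

\emph{The case $U=U_k$.} The Gaussian free energies are bounded in $L^2$, so their means converge as well. Lemma \ref{l:interp} now gives the limit.

For small $\delta$, put $\omega(y)=1-\sum_{y'\in\cM}\vartheta(|y-y'|^2)$, where $\vartheta$ decreases smoothly from $1$ on $[0,\delta^2]$ to $0$ on $[4\delta^2,\infty)$. The terms have disjoint supports, so the derivatives of $\omega$ are bounded independently of $p$. By the previous paragraph, adding $\eta N\omega(\bm)$ to the exponent does not change the Gaussian limit. By lemma \ref{l:interp} it does not change the limit for $U_k$ either. Thus $\langle e^{\eta N\omega(\bm)}\rangle=e^{o(N)}$, and the event $\dist(\bm,\cM)\ge2\delta$ has probability at most $e^{-\eta N+o(N)}$.
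\end{proof}

\begin{lemma}\label{l:strong}
Let $p=o(N)$, let $k$ be diffuse with variance $1$, and let $J_N\to\infty$. If typically $U_\ell=J_NU_k+O(N)$ uniformly in $\sigma$, then $Q$ has overlap $0$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and $\gamma=4/\delta^2$. We apply lemma \ref{l:ref} to $\gamma k$, with $\Delta=\gamma^2$ and $s=\gamma$. Since $s\chi\le1$, the limit is $\cP(\gamma^2,0)$. By lemma \ref{l:interp} with $\Psi=0$, this is also the limit without the overlap term. Consequently, typically,
\[
\max_\sigma\big[\gamma U_k+\tfrac12\gamma N|\bm|^2\big]\le\gamma\max_\sigma U_k+N\log2+o(N).
\]
Every $\sigma$ with $|\bm|\ge\delta$ therefore has $U_k(\sigma)\le\max U_k-\frac14\delta^2N$. The total $Q$-probability of these configurations is at most $\exp(CN-\frac14J_N\delta^2N)$.
\end{proof}

\section{Phase transitions and storage capacity}\label{s:phase}

\subsection{The number of persistent bonds}

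The variance of the effective synapses $\ell$ is controlled by
\[
D=N\,\E\pi(w)^2 .
\]
For a given state, this is asymptotically the mean number of bonds at one neuron that two independent draws from $Q(\cdot|\sigma)$ have in common.

\begin{lemma}\label{l:D}
Let $\theta<\frac12$ and $\lambda^2/\log N\to r\in[0,\infty)$. Then $D=N^{e(r)+o(1)}$, where $e(r)$ has the sign of $r-r_c(\theta)$.
\end{lemma}

\begin{proof}
From $\pi\le ze^{bw}$ we get $z\ge(c/N)e^{-\lambda^2/2}$, and we know that $z\le3c/N$. Along subsequences, therefore, $z=N^{-\zeta+o(1)}$ with $0<\zeta<\infty$. For fixed $y\ge0$, the event $w\ge y\sqrt{p\log N}$ has probability $N^{-y^2/2+o(1)}$. Also $\pi$ is within a factor two of $\min\{1,ze^{bw}\}$. So $\E\pi^j=N^{-I_j+o(1)}$ for $j=1,2$, with
\[
I_j=\min_{y\ge0}\big[\tfrac12y^2+j(\zeta-y\sqrt r)_+\big]
=\begin{cases}j\zeta-\frac12j^2r,&jr\le\zeta,\\ \zeta^2/2r,&jr\ge\zeta.\end{cases}
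\]
Condition (\ref{eq:z}) reads $I_1=1-\theta$. For $r\le2(1-\theta)$ it gives $\zeta=1-\theta+\frac12r$. For larger $r$ it gives $\zeta<r$ and $I_2=I_1$. Hence
\[
e(r)=1-I_2=\begin{cases}2\theta-1+r,&r\le\frac23(1-\theta),\\[2pt]
1-(1-\theta+\frac12r)^2/2r,&\frac23(1-\theta)\le r\le2(1-\theta),\\[2pt]
\theta,&r\ge2(1-\theta).\end{cases}
\]
This function increases strictly until it reaches $\theta$. For $\theta\ge\frac14$ its zero is on the first branch, at $1-2\theta$. For $\theta\le\frac14$ it is on the second, at $2(1-\sqrt\theta)^2$.
\end{proof}

The curve $r_c$ is familiar from statistics. It is the boundary of Ingster and of Donoho and Jin \cite{Ing,DJ} for detecting that a fraction $c/N$ of $N$ standard Gaussian variables has been shifted by $\lambda$.

\subsection{The capacity for $\theta<\frac12$}

\begin{theorem}\label{t:main}
Assume (\ref{eq:z}) and (\ref{eq:A}) with $0<\theta<\frac12$, and let $p/(\tT^2c^2\log N)\to r\in[0,\infty)$. Let $r_c$ be given by (\ref{eq:rc}).
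\begin{itemize}
\item[(a)] If $r<r_c(\theta)$, then $P$ has overlap $m_*$, the largest solution of $m=\tanh(m/\tT)$. This is positive exactly when $\tT<1$. All patterns are equally good to leading order: for each $\delta>0$, typically $\min_\mu P(|m_\mu|\ge m_*-\delta)\ge e^{-o(N)}$.
\item[(b)] If $r>r_c(\theta)$, then $P$ has overlap $0$.
\end{itemize}
\end{theorem}

\begin{proof}
By lemma \ref{l:lock} it suffices to consider $Q$.

(a) From $\ell'(w)=\frac12b[\pi(w)+\pi(-w)]$ and (\ref{eq:z}) we get $N\hat\ell_1=\tb+O(b)$. By (\ref{eq:der}), $N|\hat\ell_j|\le Cb$ for $j\ge2$. The kernel $k_0=\ell-\tb w/N$ thus satisfies
\begin{equation}\label{eq:k0}
N\max_j|(\hat k_0)_j|\le Cb,\qquad U_\ell=\tfrac12\tb\,(N|\bm|^2-p)+U_{k_0}.
\end{equation}
These two relations hold for all parameters allowed by (\ref{eq:A}).

By (\ref{eq:size}), $N\|k_0\|_2^2\lesssim D+p/N$. By lemma \ref{l:D} and $\theta<\frac12$, this is at most $N^{-\kappa}$. So $k_0$ is negligible, and typically $U_\ell=\frac12\tb N|\bm|^2+o(N)$ uniformly in $\sigma$. Lemma \ref{l:ref} with $\Delta=0$ and $s=\tb$ gives the overlap, since now $F(x)=\log2\cosh\tb x-\frac12\tb x^2$.

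For each $\mu$, the sum of $e^{\tb Nm_\mu^2/2}$ over the configurations with $|m_\mu|\ge m_*-\frac12\delta$ is a Curie--Weiss sum, equal to $e^{NF(m_*)+o(N)}$. With $|\bm|^2\ge m_\mu^2$ and (\ref{eq:PQ}), this gives the last claim.

(b) Put $J_N^2=N\|\ell\|_2^2$. As $\lambda\to\infty$, (\ref{eq:size}) and positive correlation give $J_N^2\ge\kappa D$, and $D\ge N^\kappa$ by lemma \ref{l:D}. For $k=\ell/J_N$, (\ref{eq:der}) bounds the three quantities in (\ref{eq:diffuse}) by $Cb^{d-1}/\sqrt D$, $Cb^d$ and $Cb^d/\sqrt D$. So $k$ is diffuse with variance $1$, and lemma \ref{l:strong} applies.
\end{proof}

The condition $\tT<1$ is the same as $T<n$. Part (a) therefore agrees with the large-$\alpha$ transition line found in \cite{WSC}.

\subsection{The phase diagram in the critical window}

For $\theta>\frac14$ the transition can be resolved much more finely, in terms of the effective storage ratio
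\[
\aeff=\frac{\tT^2c^2}{N}\,\sinh\frac{p}{\tT^2c^2}.
\]

\begin{theorem}\label{t:window}
Assume (\ref{eq:z}) and (\ref{eq:A}) with $\frac14<\theta<\frac12$, and let $\aeff\to a\in[0,\infty]$. If $a=\infty$, then $P$ has overlap $0$. If $a<\infty$, then in probability
\begin{equation}\label{eq:free}
\frac1N\log\frac{Z_{\rm s}}{Z_0}\to\max_{m\ge0}\Big\{\cP(a\tb^2,\tb m)-\tfrac12\tb m^2\Big\},
\end{equation}
and $P$ has overlap $m_*$, the unique maximizer. One has $m_*>0$ if and only if $\tT<1$ and $a<1$.
\end{theorem}

\begin{proof}
Passing to subsequences, let $\lambda^2/\log N\to r$. If $r\ne1-2\theta$, then $a$ is $0$ or $\infty$, and the proof of theorem \ref{t:main} gives all the claims. So let $r=1-2\theta$.

Since $\theta>\frac14$, the exponent $\zeta=1-\theta+\frac12r$ of the fugacity exceeds $2r$. Fix $\varepsilon\in(0,\frac14)$ with $(2+3\varepsilon)r<\zeta$. Then
\begin{equation}\label{eq:unsat}
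ze^{b|w|}\le N^{-\kappa}\qquad\text{for }|w|\le(2+3\varepsilon)bp .
\end{equation}
Tilt the law of $w$ by $e^{jbw}$, with $j=1,2$. It is still a sum of independent signs, now with mean $p\tanh jb$. By Hoeffding's inequality,
\begin{equation}\label{eq:tilt}
\E\big[e^{jbw};\,|w-jbp|\ge\varepsilon bp\big]\le N^{-\kappa}\,\E e^{jbw}.
\end{equation}
For $j=1$, (\ref{eq:unsat}) and (\ref{eq:tilt}) turn (\ref{eq:z}) into $z\cosh^pb\sim c/N$. Hence
\[
\Delta_N:=\tfrac12Nz^2\,\E e^{2bw}\sim\frac{c^2}{2N}(1+\tanh^2b)^p\sim\tb^2\aeff=N^{o(1)} .
\]

By (\ref{eq:tilt}), the Hebbian signal comes from bonds with $|w|\approx bp$, whereas the variance comes from bonds with $|w|\approx2bp$. We separate the two by putting $k(w)=\ell(w)\,\vartheta(|w|/bp)$. Here $0\le\vartheta\le1$ is smooth, equals $1$ on $[2-\varepsilon,2+\varepsilon]$, and vanishes outside $[2-2\varepsilon,2+2\varepsilon]$.

On the support of $k$ we have $|\ell|\sim\frac12ze^{b|w|}$, so that $N\|k\|_2^2\sim\Delta_N$ by (\ref{eq:tilt}). Since $1/bp\le b$, we also have
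\[
|\nabla^dk(w)|\le Cb^dze^{b|w|}\,\mathbf 1\big[\,\big||w|-2bp\big|\le3\varepsilon bp\,\big].
\]
With (\ref{eq:unsat}), and (\ref{eq:tilt}) for $j=1$, this yields
\[
N\|\nabla^dk\|_1\le Cb^{d-1}N^{-\kappa},\qquad
N\|\nabla^dk\|_2^2\le Cb^{2d}\Delta_N,\qquad
\|\nabla^dk\|_\infty\le Cb^dN^{-\kappa}.
\]
If $a<\infty$, then $k$ is diffuse with variance $a\tb^2$. If $a=\infty$, then $k/\sqrt{\Delta_N}$ is diffuse with variance $1$.

Consider the remainder $k_0-k$, with $k_0$ as in (\ref{eq:k0}). Its Fourier coefficients are at most $C(b+N^{-\kappa})/N$ in modulus. From $|\ell|\le ze^{b|w|}$ and (\ref{eq:tilt}) for $j=2$,
\[
N\|k_0-k\|_2^2\le C\Delta_NN^{-\kappa}+Cp/N .
\]
The remainder is therefore negligible, and typically
\[
U_\ell=U_k+\tfrac12\tb N|\bm|^2+o(N)
\]
uniformly in $\sigma$. For $a=\infty$ we apply lemma \ref{l:strong}. For $a<\infty$ we apply lemma \ref{l:ref} with $s=\tb$ and $\Delta=a\tb^2$, for which (P3) gives $s\chi=\min\{\tb,a^{-1/2}\}$. Lemma \ref{l:lock} transfers the conclusions to $P$ and $Z_{\rm s}$.
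\end{proof}

Theorem \ref{t:window} has the following consequences for $\frac14<\theta<\frac12$.
\begin{itemize}
\item For $\tT<1$, solving $\aeff=1$ places the transition at
\[
p_c=\tT^2c^2\Big[\log\frac{2N}{\tT^2c^2}+o(1)\Big].
\]
\item The right-hand side of (\ref{eq:free}) is the free energy of the Sherrington--Kirkpatrick model with a ferromagnetic term, onto which the network with frozen geometry was mapped in \cite{WS}. That phase diagram reappears here with $(\alpha,T)$ replaced by $(\aeff,\tT)$.
\item For $a>\max\{1,\tT^2\}$ the limit is the zero-field Parisi free energy below its critical temperature, whatever the value of $n$. At finite $\alpha$, in contrast, replica symmetry breaking was found only for $n<0.32$ \cite{WSC}.
\end{itemize}

\subsection{The regime $\theta>\frac12$}

\begin{theorem}\label{t:dense}
Assume (\ref{eq:z}) and (\ref{eq:A}) with $\frac12<\theta<1$. Then typically
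\[
Z_{\rm s}=e^{o(N)}Z_0\sum_\sigma\exp\Big(\frac{\tb}{N}\sum_{i<j}w_{ij}\sigma_i\sigma_j\Big).
\]
If moreover $p=o(N)$, the conclusions of theorem \ref{t:main}(a) hold.
\end{theorem}

\begin{proof}
Now $\lambda\to0$, so $D\le Nz^2e^{2\lambda^2}\le Cc^2/N$. Parseval's identity, (\ref{eq:der}) and (\ref{eq:k0}) give
\[
N\|k_0\|_2^2\le Np\,(\hat k_0)_1^2+N\binom p2\|\nabla^2\ell\|_2^2\le Cb^2+Cp^2b^4D\le CN/c^2 .
\]
Thus $k_0$ is negligible. The first claim follows from lemma \ref{l:lock}, and the second as in theorem \ref{t:main}(a).
\end{proof}

\section{Conclusion}

We have determined where the unbounded recall phase of a network with slowly evolving geometry ends, at fixed temperatures and with the connectivity held at $c=N^{\theta+o(1)}$. Once $p\gg c$ the neurons are locked to the geometry, and only the connectivity temperature matters. For $\theta<\frac12$ and $\tT<1$ the network recalls as well as a lightly loaded fully connected one, up to a load of order $c^2\log N$. Recall is lost when the number $D$ of bonds per neuron that persist from one geometry to the next passes from a negative to a positive power of $N$. These bonds are a vanishing fraction of the total, but they act as quenched disorder. For $\theta>\frac12$ the nonlinear part of the effective synapses is negligible for all $p=O(N)$, and one recovers the fully connected model.

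Our statements concern the equilibrium measure, in which, as in \cite{WSC}, the geometry serves one pattern at a time. They do not address metastable recall above $p_c$, or the time needed to rewire from one pattern to another. We have also left open the borderline $\theta=\frac12$, the critical window for $\theta\le\frac14$, and loads beyond $O(c^2\log N)$. For $\theta<\frac14$ the persistent bonds at the transition are few and strong, and we expect a diluted spin glass to replace the Gaussian one.

\end{document}
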